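# The price of macroscopic expectation consistency in linear signal recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expectation consistent (EC) recovery can match second moments either on average or component by component. We determine what the second, more expensive, choice gains. The observation matrix is Haar row-orthogonal with a fixed limiting aspect ratio. The prior is i.i.d. and known, and its convolution with the effective noise is assumed to be strongly log-concave. Accuracy is measured by the regret, the total squared error over all $N$ components in excess of that of the Bayesian recovery. Component-wise EC has regret $O(1/N)$. The regret of macroscopic EC converges to an explicit constant, which is positive unless the prior is Gaussian. This constant is attained with $O(\log N)$ matrix–vector products, and no estimator using $o(N)$ products improves on it.

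## I. Introduction

Consider the linear observation
$$y=Ax^0+\sigma z \tag{1}$$
of a signal $x^0\in\mathbb R^N$, where $A\in\mathbb R^{M\times N}$ is known and $z$ is standard Gaussian. Compressed sensing, CDMA and MIMO detection all take this form. When the prior is known, the posterior mean $\hat x^{\rm B}$ minimizes the mean square error, but it is generally expensive to evaluate.

Kabashima and Vehkaperä [1] approximate $\hat x^{\rm B}$ by an EC scheme whose Gaussian surrogate reproduces every first moment but only one, macroscopic, second moment. They remark that matching all $N$ second moments would be more accurate, at a cost of $O(N^3)$ operations. We ask how much more accurate it is, and whether the gain can be had more cheaply.

Replica theory and state evolution describe the limiting error per component, which is too coarse for this purpose. We use instead the unnormalized *regret*
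$$\mathcal R(\hat x)=\mathbb E|\hat x-x^0|^2-\mathbb E|\hat x^{\rm B}-x^0|^2=\mathbb E|\hat x-\hat x^{\rm B}|^2 .$$
For the row-orthogonal ensemble of [1], under the log-concavity assumption (A) below, we prove three results.

- Component-wise EC has regret $O(1/N)$. The whole $N$-dimensional vector therefore converges to the posterior mean (Theorem 1).
- Macroscopic EC has an explicit limiting regret $R_*$, which is positive for non-Gaussian priors (Theorem 2).
- Among estimators that use $o(N)$ products with $A$ and $A^{\rm T}$, macroscopic EC is asymptotically the unique minimizer of the regret (Theorem 3).

## II. Related work

Component-wise EC is the adaptive TAP method of Opper and Winther [2], and its solutions are the fixed points of expectation propagation [3]. Its leading-order agreement with the macroscopic version was studied by free probability in [4]. Formal corrections to it were derived in [5].

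For rotationally invariant matrices, state evolution [6], [7] and the high-temperature TAP equations of [8] control total squared errors up to $o(N)$. For the Sherrington–Kirkpatrick model at high temperature, the TAP equations hold with total squared residual $O(1)$ [9]. Liu and Yu [10] obtain sharp TAP estimates for linear models with a spherical prior. Dehaene and Barthelmé [11] prove fast rates for expectation propagation in fixed dimension as the number of data grows. We know of no earlier result that separates the two EC schemes in the proportional limit.

Celentano, Montanari and Wu [12] show that message passing is optimal among first-order methods, for Gaussian matrices and a fixed number of iterations, up to $o(N)$ in total squared error. Theorem 3 has precision $o(1)$ and allows $o(N)$ arbitrary adaptive products.

Our proofs borrow several ideas:

- random one-dimensional marginals are Gaussian to order $1/N$ [13];
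- inequality (9) is a form of the variance inequality behind the (B) theorem [14];
- estimate (18) parallels a covariance bound for spin glasses [15];
- conditioning on a TAP solution by a Kac–Rice computation appears in [16];
- the conditional Haar law after adaptive queries is a standard tool for lower bounds [17].

## III. Problem setup

### A. Model specification

Let $M/N\to\alpha\in(0,1)$ and $n=N-M$. The matrix $A$ is $\alpha^{-1/2}$ times the first $M$ rows of a Haar orthogonal matrix. The entries of $x^0$ are i.i.d. with a fixed law $P$, which is not a point mass. The variables $A,x^0,z$ are independent, and $\sigma>0$ is fixed.

Put $s=1/(\alpha\sigma^2)$. Since $AA^{\rm T}/s=\sigma^2I$, we may absorb the noise in (1) into the signal:
$$y=Au^0,\qquad u^0=x^0+\mathcal N(0,I/s).$$
Let $\exp(-V)$ be the density of an entry of $u^0$. **Throughout we assume**
$$V''\ge\kappa\quad\text{for some }\kappa>0. \tag{A}$$

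Because $V''(u)=s-s^2\,{\rm Var}(x|u)$, this says that $\sup_u s\,{\rm Var}(x|u)<1$. It holds for strongly log-concave priors at every noise level. It also holds for priors on $[-1,1]$ when $\alpha\sigma^2>1$, and for the Bernoulli–Gaussian prior when $\sigma$ is large enough.

The laws of $x$ given $u$ form an exponential family with bounded variance, so they are uniformly sub-Gaussian. Hence all derivatives of $V$ of order at least two are bounded, and $V''<s$.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, $\circ$ for the entrywise product, and $\mathbf 1_i$ for the standard basis. Scalar operations act entrywise, and a vector used as a matrix is diagonal. Constants $c,C$ do not depend on $N$, which is taken large.

We use two groups of standard facts [18].

- A density $\exp(-U)$ with $k\preceq\nabla^2U\preceq k'$ has covariance between $1/k'$ and $1/k$. It satisfies the Poincaré inequality with constant $1/k$ and Gaussian concentration. Its marginals obey the same Hessian bounds.
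- On the unit sphere of $\mathbb R^d$ and on $SO(d)$, we have $\|f-\mathbb Ef\|_{L^k}\le C_kd^{-1/2}\|\nabla f\|_{L^k}$ for $k\ge2$, with the Frobenius norm of $\nabla f$ if $f$ is vector valued. Moreover, $1$-Lipschitz functions are sub-Gaussian with variance proxy $C/d$.

### B. Bayesian recovery

Let $L=\ker A$, a uniformly random subspace of dimension $n$. Let $\Pi$ be the projection onto $L$, and $\Pi^\perp=I-\Pi=\alpha A^{\rm T}A$. Denote by $\langle\cdot\rangle_b$ the average under the density proportional to $\exp(-\sum_jV(u_j))$ on $b+L$, and let $\exp(-W(b))$ be its normalizing constant.

The posterior of $u^0$ is $\langle\cdot\rangle=\langle\cdot\rangle_{u^0}$. Put $\mu^*=\langle u\rangle$ and $p^*=\langle V'(u)\rangle=\nabla W(u^0)$. Since $\mathbb E[x|u]=u-V'(u)/s$ and $W$ is constant along $L$,
$$\hat x^{\rm B}=\mu^*-p^*/s,\qquad \Pi^\perp(\mu^*-u^0)=0,\qquad \Pi p^*=0. \tag{2}$$

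### C. The two EC schemes

Let $m_i$ and $\chi_i$ be the mean and variance of the law proportional to $P(dx)\exp(-E_ix^2/2+h_ix)$. We seek solutions with $0<E_i<s$. Both schemes impose
$$h_i=\sigma^{-2}[A^{\rm T}(y-Am)]_i+E_im_i. \tag{3}$$
The component-wise scheme adds
$$\chi_i=[(\sigma^{-2}A^{\rm T}A+\Lambda)^{-1}]_{ii},\qquad \Lambda_i=1/\chi_i-E_i. \tag{4}$$
The macroscopic scheme uses scalars $E$, $\chi=N^{-1}\sum_i\chi_i$ and $\Lambda=1/\chi-E$, and imposes only the average over $i$ of the first equation in (4). This is the relation $E=2\sigma^{-2}G'(-\chi/\sigma^2)$ of [1]. We call the two estimators $m^{\rm com}$ and $m^{\rm mac}$.

We rewrite these equations in terms of $u$. For $e>0$ let
$$q_{r,e}(u)\propto\exp\big(-V(u)-e(u-r)^2/2\big)$$
have mean $\mu$, variance $v$ and third central moment $\tau$. Integration by parts gives
$$p:=e(r-\mu)=q(V'),\qquad \lambda:=1/v-e={\rm Cov}_q(V',u)/v\in[\kappa,s).$$
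We usually take $(\mu,e)$ as coordinates. Then
$$\partial_\mu p=\lambda,\qquad \partial_ep=\tau/(2v),\qquad \partial_\mu v=\tau/v. \tag{5}$$
All derivatives of $p,v,\lambda,\tau$ are polynomials in the central moments and $1/v$, so they are bounded for $e\le C$.

For a vector $\lambda\in[\kappa,s]^N$ define, using pseudoinverses,
$$\Gamma=(\Pi\lambda\Pi)^+,\qquad X=I-\Gamma\lambda,\qquad H=\lambda X=(\Pi^\perp\lambda^{-1}\Pi^\perp)^+ .$$
Then $\Pi/s\preceq\Gamma\preceq\Pi/\kappa$, $\ \kappa\Pi^\perp\preceq H\preceq s\Pi^\perp$, $\ X\Pi=0$ and ${\rm Tr}X=M$.

Set $r_i=h_i/E_i$ and $1/e_i=1/E_i-1/s$. Then $x+\mathcal N(0,1/E_i)$ and $u+\mathcal N(0,1/e_i)$ have the same density. Differentiating its logarithm once and twice gives
$$E_i(r_i-m_i)=p_i,\qquad E_i-E_i^2\chi_i=e_i-e_i^2v_i=:j_i .$$
It follows that $m=\mu-p/s$ and $1/\lambda_i=1/\Lambda_i+1/s$. Equation (3) becomes
$$\Pi^\perp(\mu-u^0)=0,\qquad \Pi p=0. \tag{6}$$
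By Woodbury's formula, the matrix in (4) is $\Lambda^{-1}-\Lambda^{-1}H\Lambda^{-1}$. So (4) says $H_{ii}=j_i$, which is equivalent to
$$v_i=\Gamma_{ii}(\lambda)\quad\text{for all }i. \tag{7}$$
The same computation with the average of the $j_i$ turns the macroscopic condition into
$$e\sum_iv_i=M. \tag{8}$$

## IV. Component-wise expectation consistent recovery

### A. Gibbs free energy and stability

We first check that both estimators are well defined. For $(\mu,e)\in\mathbb R^N\times(0,\infty)^N$, the residual of (6) and (7) is
$$F=(F_1,F_2,F_3)=\Big(\Pi^\perp(\mu-u^0),\ \Pi p,\ \big(\ln v_i-\ln\Gamma_{ii}(\lambda)\big)_i\Big).$$

**Lemma 1.**

(a) For each $\mu$, equation (8) has a unique root $e(\mu)\in[c,C]$. With this root, $p=\nabla\Psi(\mu)$ for a function $\Psi$ that does not depend on $(A,y)$ and satisfies $\kappa\preceq\nabla^2\Psi\preceq s$. The macroscopic solution is thus the unique minimizer of $\Psi$ on $u^0+L$.

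(b) Suppose that $c_0\le\Pi_{ii}\le1-c_0$ for all $i$, with $c_0>0$. Then $F$ has exactly one zero. There are $c_1,C>0$, depending on $c_0$, such that $\|F_3\|_\infty\le c_1$ implies $|\mu-p/s-m^{\rm com}|\le C|F|$.

(c) Both solutions satisfy $|\mu|+|p|\le C(\sqrt N+|u^0|)$, with $C$ independent of $L$.

*Proof.* Vary one distribution $q=q_{r,e}\propto\exp(-U)$, and denote variations by dots. The score is
$$g=(\dot p+e\dot\mu)(u-\mu)-\tfrac12\dot e\big((u-\mu)^2-v\big).$$
Let $\varphi(u)=q(u)^{-1}\int_u^\infty gq$. Integration by parts gives $\dot\mu=q(\varphi)$, $\dot v=2\,{\rm Cov}(\varphi,u)$ and $q(g^2)=q(\varphi'^2+U''\varphi^2)$. By the Poincaré inequality, the last quantity is at least $(e+\kappa)(q(\varphi)^2+2\,{\rm Var}\,\varphi)$. Therefore
$$q(g^2)=(\dot p+e\dot\mu)\dot\mu-\tfrac12\dot e\dot v\ \ge\ (e+\kappa)\Big(\dot\mu^2+\frac{\dot v^2}{2v}\Big). \tag{9}$$

(a) Taking $\dot\mu=0$ and $\dot e=1$ in (9) gives
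$$\partial_e(ev)\ge\kappa v/(e+\kappa). \tag{10}$$
Since also $e/(e+s)\le ev\le e/(e+\kappa)$, the root exists, is unique and lies in $[c,C]$. By (5), the Jacobian of $\mu\mapsto p$ is $\lambda$ minus a nonnegative multiple of $(\tau/v)(\tau/v)^{\rm T}$. It is thus symmetric and at most $s$. Summing (9) with $\dot e=-e\sum\dot v_i/\sum v_i$ and using Cauchy–Schwarz gives $\dot p\cdot\dot\mu\ge\kappa|\dot\mu|^2$.

(c) Put $a=\mu-u^0$. We have $|p_i-V'(\mu_i)|\le C$ and $a\cdot p=F_1\cdot p+F_2\cdot a$. Inserting these in $\kappa|a|^2\le a\cdot(V'(\mu)-V'(u^0))$ yields
$$|\mu|+|p|\le C(\sqrt N+|u^0|+|F_1|+|F_2|). \tag{11}$$

(b) Both $\Gamma_{ii}$ and $1-\lambda_i\Gamma_{ii}=H_{ii}/\lambda_i$ are bounded below. For small $c_1$, the condition $\|F_3\|_\infty\le c_1$ therefore forces $e_i\in[c,C]$. Then $q_i$ is bounded below on $[\mu_i-1,\mu_i+1]$, so $q_i(g_i^2)\ge c\dot e_i^2$. As $\lambda v=1-ev$, inequality (9) gives
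$$\dot p\cdot\dot\mu+\tfrac12\sum_i(\lambda_iv_i)^{\boldsymbol\cdot}(\ln v_i)^{\boldsymbol\cdot}\ \ge\ \sum_i\frac{\kappa\,q_i(g_i^2)}{e_i+\kappa}\ \ge\ c\,\mathcal E^2, \tag{12}$$
where $\mathcal E=|\dot\mu|+|\dot e|$.

The matrix $R=\lambda^{1/2}\Gamma\lambda^{1/2}$ is an orthogonal projection. Let $T=R\circ R$, and let $D$ be the diagonal part of $R$. Then $0\preceq T\preceq D$, because $D-T$ is a graph Laplacian. With $\ell=\dot\lambda/\lambda$,
$$\sum_i(\lambda_i\Gamma_{ii})^{\boldsymbol\cdot}(\ln\Gamma_{ii})^{\boldsymbol\cdot}=-\ell^{\rm T}(T-TD^{-1}T)\ell\le0 .$$
Substitute $v_i=\Gamma_{ii}\exp(F_{3,i})$ and $\dot p\cdot\dot\mu=\dot F_1\cdot\dot p+\dot F_2\cdot\dot\mu$ in (12). Its left side is then at most $Cc_1\mathcal E^2+C\mathcal E|\dot F|+C|\dot F|^2$. For small $c_1$ we conclude that
$$\mathcal E\le C|\dot F|. \tag{13}$$

Now deform $V$ linearly to $\kappa u^2/2$. By (11) and (13), the zeros of $F$ stay in a compact set and are nondegenerate, so their number is constant. At the quadratic end the only zero is $\mu=\Pi^\perp u^0$, $e_i=\kappa(1/\Pi_{ii}-1)$. This proves existence and uniqueness.

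Finally, (11) and (13) allow us to lift the segment from $F$ to $0$ to a path of length at most $C|F|$. This path ends at the unique zero. ∎

### B. Response in a random direction

**Lemma 2.** Fix $b$ and a subspace $L$ of codimension $M\ge cN$. Let $w$ be uniform on the unit sphere of $L^\perp$. Let $\phi(u)=(\phi_j(u_j))_j$ be smooth, with $|\phi_j'|+|\phi_j''|\le C(1+|u_j-\langle u_j\rangle_b|)$. Then $\|\nabla\langle\phi\rangle_b\|\le C$, $\ |\nabla\Delta W|\le C\sqrt N$, and
$$\begin{aligned}
\langle\phi\rangle_{b+tw}&=\langle\phi\rangle_b+t\,\nabla\langle\phi\rangle_b\,w+O(N^{-1/2}),\\
\Delta W(b+tw)&=\Delta W(b)+O(1),\\
W(b+tw)&=W(b)+t\,w\cdot\nabla W(b)+\tfrac{t^2}2w^{\rm T}\nabla^2W(b)\,w+O(N^{-1}).
\end{aligned} \tag{14}$$
Here $O(\epsilon)$ denotes a remainder whose Euclidean norm is at most $C_k(1+|t|)^C\epsilon$ in every $L^k$.

*Proof.* Write $V_k'=V'(u_k)$. Semicolons denote joint cumulants, and bars denote centering. Differentiation in the base point gives
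$$\partial_k\langle\phi_j\rangle=\delta_{jk}\langle\phi_j'\rangle-\langle\phi_j;V_k'\rangle,$$
$$\partial_k\partial_l\langle\phi_j\rangle=\delta_{jk}\delta_{jl}\langle\phi_j''\rangle-\delta_{jk}\langle\phi_j';V_l'\rangle-\delta_{jl}\langle\phi_j';V_k'\rangle-\delta_{kl}\langle\phi_j;V_k''\rangle+\langle\phi_j;V_k';V_l'\rangle .$$
The first formula and the Poincaré inequality show that $\langle u\rangle$ is Lipschitz in the base point. Within distance $|t|$ of $b$, the $L^4$ norms of $\phi_j'$ and $\phi_j''$ are therefore at most $C_t=C(1+|t|)$. By the Poincaré inequality again, each covariance matrix above has norm at most $C_t$. For any matrix $B$,
$${\rm Var}(\bar\phi^{\rm T}B\bar V')\le C\sum_j\big\langle\phi_j'^2(B\bar V')_j^2+(B^{\rm T}\bar\phi)_j^2\big\rangle\le C_t^2\|B\|_F^2,$$
and the same holds with $V'$ in place of $\phi$.

Consequently, contracting $\partial_k\partial_l\langle\phi_j\rangle$ with a vector $\theta$ in any one index, and with $B$ in the other two, gives at most $C_t|\theta|\|B\|_F$. In particular,
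$$\|\nabla\langle\phi\rangle_{b+tw}-\nabla\langle\phi\rangle_b\|_F\le C_t|t|,\qquad|\Delta\langle\phi\rangle|\le C_t\sqrt N. \tag{15}$$
For $\phi=V'$ the second bound gives $|\nabla\Delta W|\le C\sqrt N$.

Next expand $\Delta^2W=\sum_{j,k}\partial_j^2\partial_k^2W$ in cumulants. Terms in which $\partial_j$ and $\partial_k$ act on the same copy of $V$ require $j=k$, and they total $O(N)$. The other terms sum to
$$2\|{\rm Cov}(V')\|_F^2-{\rm Var}\Big(|\bar V'|^2-\sum_jV_j''\Big),$$
which is $O(N)$ by the Poincaré inequality. Thus $|\Delta^2W|\le CN$.

Let $f$ be constant along $L$. Its spherical mean $\bar f(t)=\mathbb Ef(b+tw)$ solves $\bar f''+(M-1)\bar f'/t=\mathbb E\Delta f(b+tw)$. Together with concentration on the sphere, this gives
$$\|f(b+tw)-f(b)\|_{L^k}\le\frac{C_k|t|}{\sqrt M}\|\nabla f(b+tw)\|_{L^k}+\frac{t^2}{2M}\sup_{|t'|\le|t|}\|\Delta f(b+t'w)\|_{L^1}.$$
Apply this to the three remainders in (14), in order. For the first use (15). For the second use the bounds on $\nabla\Delta W$ and $\Delta^2W$. The gradient of the third is the first remainder with $\phi=V'$, and its Laplacian is the second remainder. ∎

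### C. Consistency with the Bayesian recovery

**Theorem 1.** Under (A), $\mathcal R(m^{\rm com})=O(1/N)$.

*Proof.* We show that the exact posterior moments solve (6) and (7) up to $O(1/N)$ in each component.

Fix $i$. The *cavity system* consists of $L'=L\cap\mathbf 1_i^\perp\subset\mathbb R^{N-1}$ and $b=(u_j^0)_{j\ne i}$. It is a system of the same kind, of size $(N-1,M)$. We mark its quantities by primes and omit their stars. We have
$$L=L'\oplus\mathbb R(\mathbf 1_i+\beta w),\qquad 1+\beta^2=1/\Pi_{ii}.$$
Given $L'$, $\beta$ and $u^0$, the vector $w$ is uniform on the unit sphere of $L'^\perp\subset\mathbb R^{N-1}$.

Let $\mathcal G$ be the event that the diagonal entries of $\Pi$, and of all $N$ cavity projections, lie in $[c_0,1-c_0]$, where $c_0=\min(\alpha,1-\alpha)/2$. Its complement has exponentially small probability. We write $Z=O_*(\epsilon)$ if $\|Z1_{\mathcal G}\|_{L^k}\le C_k\epsilon$ for every $k$, uniformly in all indices. When integrating over $w$, we retain only the restriction on $\Pi'$.

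Define $J=\nabla^2W(u^0)$, $v_i^*=\langle u_i;u_i\rangle\ge\Pi_{ii}/s$ and $\lambda_i^*=\langle V_i';u_i\rangle/v_i^*\in[\kappa,s]$. Integration by parts on $u^0+L$ gives
$$\sum_i\lambda_i^*v_i^*=n=\sum_i\lambda_i^*\Gamma_{ii}(\lambda^*). \tag{16}$$

*Step 1: marginals.* The posterior density of $t=u_i-u_i^0$ is proportional to
$$\exp\big(-V(u_i^0+t)-W'(b+\beta tw)\big).$$
Replacing the cavity function $W'$ by its quadratic Taylor polynomial gives $q_{r_i,e_i}$, where
$$e_i=\beta^2w^{\rm T}J'w,\qquad r_i=u_i^0-\beta\,w\cdot p'/e_i .$$
On $\mathcal G$ we have $e_i\in[c,C]$. Since $p'$ is a conditional expectation of $V'(b)$, we have $|p'|=O_*(\sqrt N)$ and $w\cdot p'=O_*(1)$.

Interpolate linearly between the two log-densities. Each interpolant has second derivative in $[-C,-\kappa]$, and all have the same slope $S=O_*(1)$ at $t=0$. Each density is thus at most $C_d(1+|S|)^d(1+|t|)^{-d}$, for every $d$. By the Minkowski and Hölder inequalities, the remainders in (14) keep their orders when multiplied by a polynomial in $|t|,|u_i^0|$ and averaged under these densities.

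The derivative of an average along the interpolation is a covariance with the third remainder. Hence $\mu_i^*$ differs from the mean of $q_{r_i,e_i}$ by $O_*(1/N)$, and
$$(p_i^*,v_i^*,\lambda_i^*)=(p,v,\lambda)(\mu_i^*,e_i)+O_*(1/N). \tag{17}$$

*Step 2: the Hessian.* We claim that
$$\|J-H(\lambda^*)\|_F=O_*(1). \tag{18}$$
Let $Y=\nabla\langle u\rangle$ and $f(u)=V'(u)-\lambda_i^*u$. The $(i,k)$ entry of $J-\lambda^*Y$ is
$$\delta_{ik}\langle f'(u_i)\rangle-\langle f(u_i);V_k'\rangle .$$
Under $q_{r_i,e_i}$, the expression with $k=i$ equals $e_i\,{\rm Cov}(f,u)$. By Step 1, the diagonal entry is therefore $O_*(1/N)$.

Given $t$, the mean of $(V_k')_{k\ne i}$ is affine in $t$, up to the first remainder in (14). The affine part contributes nothing, because $\langle f(u_i);u_i\rangle=0$. Each row of $J-\lambda^*Y$ thus has norm $O_*(N^{-1/2})$.

Since $\Pi^\perp J=J$ and $\Pi^\perp Y=\Pi^\perp$, we have $J-H=H(\lambda^*)\,(\lambda^*)^{-1}(J-\lambda^*Y)$. This proves (18). The argument used only the restriction on the diagonal of $\Pi$, so (18) also holds for each cavity system.

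*Step 3: dependence of $\lambda^*$ on $w$.* For $j\ne i$, the number $\lambda_j^*$ is a rational function of the averages of
$$u_j-\mu_j',\qquad V'(u_j)-V'(\mu_j'),\qquad (u_j-\mu_j')^2,\qquad (u_j-\mu_j')\big(V'(u_j)-V'(\mu_j')\big).$$
Its denominator is bounded below in both systems. Apply Lemma 2 to these four functions and average over $t$. Each individual average changes by $O_*(N^{-1/2})$, so Taylor's formula gives
$$\ell:=(\lambda_j^*-\lambda_j')_{j\ne i}=\beta\langle t\rangle Bw+\rho,\qquad\|B\|\le C,\quad|\rho|=O_*(N^{-1/2}). \tag{19}$$
Here $B$ depends only on the cavity system, and $\beta\langle t\rangle=O_*(1)$.

With $X=I-\Gamma'(\lambda')\lambda'$ we have the exact identity
$$H'(\lambda^*)-H'(\lambda')=X^{\rm T}\ell X-X^{\rm T}\ell\,\Gamma'(\lambda^*)\,\ell X. \tag{20}$$
Evaluate its quadratic form at $w$. Both $(Xw)_j$ and $\ell_j$ are $O_*(N^{-1/2})$. Hence the last term of (20), and the contribution of $\rho$ to the first, are $O_*(1/N)$.

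What remains is $\beta\langle t\rangle$ times $\sum_j(Xw)_j^2(Bw)_j$. This sum is odd in $w$, and its gradient has norm $O_*(N^{-1/2})$. By concentration it is $O_*(1/N)$. Thus
$$w^{\rm T}\big(H'(\lambda^*)-H'(\lambda')\big)w=O_*(1/N). \tag{21}$$

We also need three trace comparisons.

- The trace of (20) is $\sum_j(XX^{\rm T})_{jj}\ell_j+O(|\ell|^2)$, which is $O_*(1)$ by (19).
- ${\rm Tr}H(\lambda^*)-{\rm Tr}H'(\lambda^*)=O(1)$, because $\Gamma(\lambda^*)-\Gamma'(\lambda^*)$ has rank one.
- ${\rm Tr}J-{\rm Tr}J'=O_*(1)$. Indeed, $\sum_{j\ne i}J_{jj}$ is the $t$-average of $\Delta W'(b+\beta tw)$ minus the total variance of $\nabla W'(b+\beta tw)$. Use (14) for the former and $\|\nabla^2W'\|\le s$ for the latter.

*Step 4: the variance equation.* The marginalization of Step 1, applied to quadratic potentials, gives exactly
$$1/\Gamma_{ii}(\lambda^*)=\lambda_i^*+\beta^2w^{\rm T}H'(\lambda^*)w .$$
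By (18) for the cavity system,
$$w^{\rm T}\big(J'-H'(\lambda')\big)w=M^{-1}{\rm Tr}\big(J'-H'(\lambda')\big)+O_*(1/N).$$
Combining these with (17), (21) and the trace comparisons, we obtain
$$\frac1{v_i^*}-\frac1{\Gamma_{ii}(\lambda^*)}=\beta_i^2\,\zeta+O_*(1/N),\qquad \zeta=\frac{{\rm Tr}(J-H(\lambda^*))}M .$$
The number $\zeta$ does not depend on $i$. Multiply by $\lambda_i^*v_i^*\Gamma_{ii}(\lambda^*)\in[c,C]$ and sum over $i$. The left side vanishes by (16). Hence $\zeta=O_*(1/N)$, and $v_i^*=\Gamma_{ii}(\lambda^*)+O_*(1/N)$.

The map $\lambda\mapsto\Gamma(\lambda)$ is Lipschitz into the Frobenius norm. By (2) and (17), it follows that $|F(\mu^*,(e_i)_i)|=O_*(N^{-1/2})$. Lemma 1(b) now gives the required bound outside an event of probability $O(N^{-k})$, for every $k$. On that event use Lemma 1(c) and $\mathbb E|\hat x^{\rm B}|^4\le\mathbb E|x^0|^4=O(N^2)$. ∎

## V. Macroscopic expectation consistent recovery

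### A. The scalar channel

Let $u\sim\exp(-V)$ and $r=u+\mathcal N(0,1/e)$. Write $\mathsf E$ for the average in this channel, whose posterior is $q_{r,e}$. The identity $\frac{d}{de}\mathsf Ev=-\mathsf Ev^2$ [19] shows that $\psi(e)=e\,\mathsf Ev-\alpha$ has derivative $\mathsf E[\lambda v^2]>0$. Since $\psi$ runs from $-\alpha$ to $1-\alpha$, it has a unique root $e_*$. With averages taken at $e=e_*$, define
$$\omega=\alpha-e_*^2\,\mathsf Ev^2,\qquad R_*=\frac{e_*^2\,\mathsf E\tau^2}{2\omega^2}\Big(\alpha+(1-\alpha)\frac{e_*^2}{s^2}\Big). \tag{22}$$
Here $\omega=e_*\mathsf E[\lambda v^2]>0$. The moment $\tau$ is proportional to the third derivative of the log-density of $r$. Therefore $R_*=0$ if and only if $P$ is Gaussian.

From now on $\mu,e,p,v,\lambda,\tau$ refer to the macroscopic solution. Put $a=\mu-u^0$. Let $K_0$ be the projection onto the span of $a$ and $p$, let $K=I-K_0$, and let $\varepsilon=\max_i(K_0)_{ii}$.

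**Lemma 3.** All moments of $|m^{\rm mac}-\hat x^{\rm B}|$ are bounded uniformly in $N$. In probability, $e\to e_*$, $\varepsilon\to0$, and the empirical law of $(u_i^0,\mu_i)$ converges to the law of $u$ and its posterior mean in the scalar channel at $e_*$.

*Proof.* Let $\bar e={\rm Tr}J/n\in[c,C]$. Concentration of $\beta^2$ and $w^{\rm T}J'w$, with the third trace comparison, gives $e_i=\bar e+O_*(N^{-1/2})$ for the cavity precisions. By (16) and (17),
$$\sum_ie_i\,v(\mu_i^*,e_i)=M+O_*(1). \tag{23}$$
Then (10) gives $e(\mu^*)=\bar e+O_*(N^{-1/2})$, and hence $|\nabla\Psi(\mu^*)-p^*|=O_*(1)$. Strong convexity and (2) yield
$$|\mu-\mu^*|+|p-p^*|=O_*(1),\qquad e=\bar e+O_*(N^{-1/2}). \tag{24}$$
With Lemma 1(c), this proves the moment bound.

Given $L$, the function $\exp(-W)$ is the density of $\Pi^\perp u^0$. So $|p^*|^2-{\rm Tr}J$ has conditional mean zero. Its variance is $O(N)$, by the Poincaré inequality in $u^0$ and Lemma 2. Apply this to the cavity system. It shows that, given that system, $(u_i^0,r_i)$ is asymptotically distributed as the scalar channel with precision $\bar e'=\bar e+o_{\mathbb P}(1)$.

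Subtract $\alpha N$ from (23), multiply by $\psi(\bar e)/N$, and take expectations on $\mathcal G$. In the $i$th term replace $\bar e$ by $\bar e'$ and condition on the cavity system. This gives $\mathbb E\psi(\bar e)^2\to0$, so $\bar e\to e_*$.

Now let $\phi$ be bounded and Lipschitz, with mean zero under the claimed limit law, and put $Z=N^{-1}\sum_j\phi(u_j^0,\mu_j^*)$. By Lemma 2, $Z$ differs from its cavity version by $o_{\mathbb P}(1)$. The same conditioning gives $\mathbb EZ^2=\mathbb E[Z\phi(u_1^0,\mu_1^*)]\to0$. By (24), the convergence passes from $\mu^*$ to $\mu$.

In particular, $|a|^2$ and $|p|^2$ exceed $cN$ with probability tending to one. The two vectors are orthogonal and have entries $O_*(1)$, so $\varepsilon\to0$. ∎

### B. The matrix conditioned on the solution

Almost surely $a\ne0$ and $p\ne0$, since $u^0$ is not the global minimizer of $\Psi$ and $L$ is in general position. Given $(u^0,\mu)$, let $\mathbb P_0$ be the uniform law on the subspaces $L$ with $a\in L$ and $p\perp L$. It is invariant under rotations of $\{a,p\}^\perp$.

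**Lemma 4.** For every event, $\mathbb P(\,\cdot\,|u^0,\mu)\le C\,\mathbb P_0(\cdot)^{1/2}$.

*Proof.* Fix $u^0$ and let $\mathcal H=\nabla^2\Psi(\mu)$. The map $L\mapsto a$ takes values in the hypersurface $a\cdot\nabla\Psi(u^0+a)=0$, whose normal is $p+\mathcal Ha\ne0$. By convexity, its fibres are exactly the supports of the laws $\mathbb P_0$.

A tangent vector at $L$ is a linear map $T:L\to L^\perp$. Differentiating (6) gives
$$(\Pi^\perp+\Pi\mathcal H)\dot a=Ta-T^{\rm T}p .$$
The map $T\mapsto Ta-T^{\rm T}p$ is onto $(a+p)^\perp$, and its singular values depend only on $|a|$ and $|p|$. The matrix on the left maps $(p+\mathcal Ha)^\perp$ onto $(a+p)^\perp$, with volume factor
$$\det(\mathcal H|_L)\,|a+p|/|p+\mathcal Ha|,$$
where $\mathcal H|_L$ is the compression to $L$. By the coarea formula, the conditional law of $L$ has density proportional to $\det(\mathcal H|_L)$ with respect to $\mathbb P_0$.

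The logarithm of this determinant is $C\sqrt N$-Lipschitz on the rotation group, so it is sub-Gaussian with bounded variance proxy. The normalized density therefore has a bounded second moment, and Cauchy–Schwarz finishes the proof. ∎

By Lemmas 3 and 4, it suffices to prove convergence in probability under $\mathbb P_0$, along deterministic sequences $(u^0,\mu)$ with the limits stated in Lemma 3. The vector $\lambda$ is then deterministic. Put
$$\Gamma=\Gamma(\lambda),\qquad X=I-\Gamma\lambda,\qquad\xi_i=\Gamma_{ii}-v_i .$$
The vector $\xi$ is the violation of the component-wise equation (7).

An infinitesimal rotation of $L$ by an antisymmetric matrix $\Omega$ acts as
$$\partial_\Omega\Gamma=X\Omega\Gamma-\Gamma\Omega X^{\rm T}. \tag{25}$$
In particular, $\Gamma$ is $C$-Lipschitz in the Frobenius norm.

For a smooth function $\varphi(L)$, invariance gives $\mathbb E_0\partial_\Omega(\Gamma_{lj}\varphi)=0$ when $\Omega=K(\mathbf 1_l\mathbf 1_i^{\rm T}-\mathbf 1_i\mathbf 1_l^{\rm T})K$. Summing over $l$, we get
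$$\mathbb E_0[Z_{ij}\varphi]=-\mathbb E_0\,\partial_{\Omega_{ij}}\varphi,\qquad\Omega_{ij}=K(\Gamma\mathbf 1_j\mathbf 1_i^{\rm T}-\mathbf 1_i\mathbf 1_j^{\rm T}\Gamma)K, \tag{26}$$
where
$$\begin{aligned}Z&={\rm Tr}(XK)K\Gamma-{\rm Tr}(\Gamma K)KX^{\rm T}-KX^{\rm T}K\Gamma+K\Gamma KX^{\rm T}\\&=K\big[M\Gamma-({\rm Tr}\,\Gamma)X^{\rm T}\big]+O(1).\end{aligned}$$
Matrix errors here and in the next proof are in operator norm.

**Lemma 5.** Under $\mathbb P_0$ the following hold.

(a) $|\mathbb E_0\xi|\le C\sqrt\varepsilon$ and $\|\mathbb E_0\Gamma-v\|_F\le C$. All moments of $|\xi|$ are bounded, and $\max_{i,j}|(\Gamma-v)_{ij}|\to0$ in probability.

(b) Let $\theta$, with $|\theta|\le1$, be computed from $(u^0,\mu)$, independent randomness and $o(N)$ adaptive products with $\Pi$. Let $D_1,D_2$ be deterministic bounded diagonal matrices. Then $\theta\cdot D_1\xi$ and $\theta\cdot D_1\Gamma D_2\xi$ tend to zero in $L^2$.

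*Proof.* (a) By concentration, ${\rm Tr}\,\Gamma$ has bounded variance. Put $\tilde e=M/\mathbb E_0{\rm Tr}\,\Gamma\in[c,C]$. Taking $\varphi=1$ in (26) gives
$$\mathbb E_0\Gamma=(\tilde e+\lambda)^{-1}(I+K_0B)+O(1/N),\qquad\|B\|\le C .$$
Its trace shows that $\sum_i\tilde e/(\tilde e+\lambda_i)=M+O(1)$. Comparing with (8), we find $\tilde e=e+O(1/N)$. Hence $\mathbb E_0\Gamma=v+vK_0B+O(1/N)$.

Now $|(K_0B)_{ij}|\le\sqrt\varepsilon\,|K_0B\mathbf 1_j|$, $\ \|K_0B\|_F\le C$ and $\varepsilon\ge2/N$. Each $\Gamma_{ij}$ is sub-Gaussian with variance proxy $C/N$. All the claims in (a) follow.

(b) At any stage, let $\mathcal K$ be the span of $a$, $p$, and the past queries and answers. This space is invariant under $\Pi$, and $\Pi$ is known on it. On $\mathcal K^\perp$, the projection is conditionally uniform, with rank and corank at least $cN$.

We may take the next query to be a unit vector $g\in\mathcal K^\perp$. The answer is
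$$\Pi g=\cos\vartheta\,(g\cos\vartheta+w\sin\vartheta),$$
where $w$ is a uniform unit vector in $\mathcal K^\perp\cap g^\perp$. The angle $\vartheta\in(0,\pi/2)$ is independent of $w$, with density proportional to $\cos^{k_1}\vartheta\,\sin^{k_2}\vartheta$ for some $k_1,k_2\ge cN$. So $(\vartheta,w)$ has Poincaré constant $C/N$.

Let $w'$ run over an orthonormal basis of $\mathcal K^\perp\cap w^\perp$ that contains $g$. The rotations generated by $\Omega=w'w^{\rm T}-ww'^{\rm T}$ move $(\vartheta,w)$ in orthonormal directions. They carry the conditional laws of $L$ into one another. Thus the derivatives of $\mathbb E_0[\xi\,|\,\text{past},\vartheta,w]$ are conditional means of $\partial_\Omega\xi$. By (25),
$$\sum_{w'}|\partial_\Omega\xi|^2=4\sum_{w'}\sum_i\big[(Xw')_i(\Gamma w)_i-(Xw)_i(\Gamma w')_i\big]^2\le C .$$
Each query therefore adds at most $C/N$ to the expected squared norm of the martingale $\mathbb E_0[\xi\,|\,\text{past}]$.

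After the last of $k$ queries, $\theta$ is known and $\theta\cdot\xi$ has conditional variance at most $C/N$. Hence
$$\mathbb E_0(\theta\cdot\xi)^2\le C(\varepsilon+k/N)\to0 .$$
Applying this to a constant multiple of $D_1\theta$ proves the first claim. For the second, the series $\Gamma=s^{-1}\sum_{j\ge0}(\Pi-\Pi\lambda\Pi/s)^j\Pi$ converges geometrically. So $D_2\Gamma D_1\theta$ can be computed to accuracy $1/N$ with $O(\log N)$ further products. ∎

### C. The limiting regret

**Theorem 2.** Under (A), $\mathcal R(m^{\rm mac})\to R_*$, with $R_*$ given by (22).

*Proof. Step 1: linearization.* Define
$$\delta e=-\frac{\xi}{v^2},\qquad f=-\frac{\tau\xi}{2v^3},\qquad\delta\mu=-\Gamma f,\qquad\delta m=-(\Gamma+X^{\rm T}/s)f .$$
We claim that
$$|\hat x^{\rm B}-m^{\rm mac}-\delta m|\to0\quad\text{in probability}. \tag{27}$$

Work under $\mathbb P_0$. The norms $|\delta e|$ and $|\delta\mu|$ have bounded moments, and $\|\delta e\|_\infty\to0$ by Lemma 5(a). The means of the $\delta\mu_i$ tend to zero uniformly by Lemma 5(b). Their gradients are at most $C(1+|\xi|)$, so their fluctuations are $O(N^{-1/2})$ in every $L^k$. Hence $\|\delta\mu\|_\infty\to0$ too. All second-order Taylor remainders below therefore vanish in Euclidean norm.

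Evaluate $F$ at $(\mu+\delta\mu,\,e+\delta e)$. Clearly $F_1=0$. By (5), the first-order change of $p$ is $\lambda\,\delta\mu+f=X^{\rm T}f$, which lies in $L^\perp$. So $|F_2|\to0$.

Let $\delta\lambda=(\partial_\mu\lambda)\delta\mu+(\partial_e\lambda)\delta e$. To first order, the new site variances are $v+\xi-v^2\delta\lambda$, and the new diagonal of $\Gamma$ is $v+\xi-(\Gamma\circ\Gamma)\delta\lambda$. It remains to bound
$$(\Gamma\circ\Gamma-v^2)\delta\lambda=T_1\delta\lambda+T_2\delta\lambda,$$
where $T_1=\mathbb E_0(\Gamma\circ\Gamma)-v^2$ and $T_2=\Gamma\circ\Gamma-\mathbb E_0(\Gamma\circ\Gamma)$.

The matrix $T_1$ is deterministic. Lemma 5(a) and ${\rm Var}\,\Gamma_{ij}\le C/N$ give $\|T_1\|_F\le C$. By Lemma 5(b),
$$\mathbb E_0|T_1\delta\lambda|^2\le C\sup_{|\theta|=1}\mathbb E_0(\theta\cdot\delta\lambda)^2\to0 .$$

For $T_2$, let $|\theta|\le1$ and $\|\theta'\|_\infty\le1$. The function $\theta^{\rm T}(\Gamma\circ\Gamma)\theta'={\rm Tr}(\theta\Gamma\theta'\Gamma)$ is $C$-Lipschitz. Take a union bound over $1/4$-nets of the two balls, each of size at most $9^N$. It shows that $\|T_2\|_{\ell_\infty\to\ell_2}\le C$ with probability tending to one. Thus $|T_2\delta\lambda|\le C\|\delta\lambda\|_\infty\to0$.

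We have shown that $|F|\to0$ in $\mathbb P_0$-probability. Lemma 4, Lemma 1(b) and Theorem 1 give (27).

*Step 2: the norm of $\delta m$.* Since $X\Gamma=0$,
$$|\delta m|^2=\xi^{\rm T}\mathcal B\xi,\qquad\mathcal B=D(\Gamma^2+XX^{\rm T}/s^2)D,\qquad D=\tau/(2v^3).$$
Its gradient is at most $C(1+|\xi|)^2$, so its $\mathbb P_0$-variance is $O(1/N)$. We compute its mean.

The proof of Lemma 5(a) gives ${\rm Tr}\,\Gamma=M/e+O(1)$ in $L^2$. It also shows that the diagonal of $K_0B$ has norm $O(\sqrt\varepsilon)$ for any bounded $B$. Hence the vectors $\xi$ and $(ev_iZ_{ii}/M)_i$ differ by $o(1)$ in $L^2$. By (26),
$$\mathbb E_0\,\xi^{\rm T}\mathcal B\xi=-\frac eM\sum_iv_i\,\mathbb E_0\,\partial_{\Omega_{ii}}(\mathcal B\xi)_i+o(1).$$

The derivative of $\mathcal B$ is a sum of boundedly many terms $B_1\mathbf 1_i\mathbf 1_i^{\rm T}B_2$, with bounded $B_1,B_2$ that do not depend on $i$. These terms contribute $O(N^{-1/2})$. The derivative of $\xi$ is
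$$\partial_{\Omega_{ii}}\xi_j=2(XK\Gamma)_{ji}(K\Gamma)_{ij}-2(XK)_{ji}(\Gamma K\Gamma)_{ij}.$$
Replacing $K$ by $I$ costs $O(N^{-1/2})$ in total, by Cauchy–Schwarz and $\|K_0\|_F=\sqrt2$. It leaves $-2X_{ji}(\Gamma^2)_{ij}$. The terms with $j\ne i$ contribute at most $C\,\mathbb E_0\max_{j\ne i}|X_{ji}|=o(1)$. Therefore
$$\mathbb E_0|\delta m|^2=\frac{2e}M\sum_iv_i\,\mathbb E_0\big[\mathcal B_{ii}X_{ii}(\Gamma^2)_{ii}\big]+o(1). \tag{28}$$

Lemma 5(a) used only that $\lambda$ is deterministic and bounded above and below, that $v=1/(e+\lambda)$, and that $\sum_ie/(e+\lambda_i)=M$. Apply it to $\lambda+tb$ for a bounded vector $b$, and let $t\to0$ after $N\to\infty$. The second derivatives in $t$ are bounded, so uniformly in $i$,
$$(\Gamma b\Gamma)_{ii}=v_i^2\Big(b_i+\frac{e\sum_jv_j^2b_j}{\sum_j\lambda_jv_j^2}\Big)+o_{\mathbb P}(1).$$
Taking $b=1$ and $b=\lambda^2$ gives, with the same uniform error,
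$$(\Gamma^2)_{ii}\simeq\frac{\alpha v_i^2}\omega,\qquad(XX^{\rm T})_{ii}\simeq\frac{(1-\alpha)e_*^2v_i^2}\omega .$$
Also $X_{ii}\simeq e_*v_i$. Substituting in (28), the powers of $v_i$ cancel and the limit is $R_*$.

Thus $|\delta m|^2\to R_*$ in probability, under $\mathbb P_0$ and hence under $\mathbb P$. The theorem follows from (27) and the moment bound of Lemma 3. ∎

The proof identifies the source of the loss. The diagonal entries of $\Gamma$ fluctuate by order $N^{-1/2}$, and the skewness $\tau$ converts each fluctuation into a shift of the mean. The squares of these $N$ shifts add up to a constant.

### D. Optimality among matrix–vector schemes

The macroscopic solution is cheap to compute. By Lemma 1(a), the iteration
$$\mu\leftarrow\mu-s^{-1}(I-\alpha A^{\rm T}A)\nabla\Psi(\mu),$$
started at $\alpha A^{\rm T}y$, contracts by the factor $1-\kappa/s$. By Lemma 1(c), the output $\mu-\nabla\Psi(\mu)/s$ has regret $R_*+o(1)$ after $O(\log N)$ products. Further products bring no gain until their number is of order $N$.

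**Theorem 3.** Assume (A). Let $\hat x$ be a possibly randomized estimator with finite second moment. Suppose that it sees $y$, and accesses $A$ only through $o(N)$ adaptively chosen products with $A$ or $A^{\rm T}$. No other limit is placed on its computation. Then
$$\mathcal R(\hat x)=R_*+(1+o(1))\,\mathbb E|\hat x-m^{\rm mac}|^2+o(1).$$

*Proof.* Given $(L,u^0)$, the matrix $\sqrt\alpha A$ is a uniformly random isometry from $L^\perp$ onto $\mathbb R^M$. We generate it as the queries arrive.

- For a product $Ag$, compute $\Pi^\perp g$. Map its unexplored component to a uniformly random unexplored direction of $\mathbb R^M$.
- For a product $A^{\rm T}g$, we need a uniformly random unexplored direction of $L^\perp$. Obtain it by applying $\Pi^\perp$ to a Gaussian vector and removing the explored part.

Each product, including $y=Au^0$, thus costs one product with $\Pi$, and the joint law of $(u^0,L,\hat x)$ is preserved. Both $\hat x^{\rm B}$ and $m^{\rm mac}$ are functions of $(u^0,L)$.

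Let $\theta$ be the unit vector along $\hat x-m^{\rm mac}$, or zero if these coincide. Since $m^{\rm mac}$ is a function of $\mu$, Lemma 5(b) applies to $\theta$ and gives $\theta\cdot\delta m\to0$ under $\mathbb P_0$. By Lemma 4 and (27), $\theta\cdot(\hat x^{\rm B}-m^{\rm mac})\to0$ in probability. By Lemma 3, the convergence also holds in $L^2$. Now expand
$$|\hat x-\hat x^{\rm B}|^2=|\hat x^{\rm B}-m^{\rm mac}|^2+|\hat x-m^{\rm mac}|^2-2\,|\hat x-m^{\rm mac}|\;\theta\cdot(\hat x^{\rm B}-m^{\rm mac}).$$
Take expectations, and apply Theorem 2 and Cauchy–Schwarz. ∎

## VI. Summary

For Haar row-orthogonal matrices under assumption (A), component-wise EC reproduces the Bayesian recovery with total squared error $O(1/N)$. Macroscopic EC leaves the error $R_*$ of (22), and this is the best that $o(N)$ matrix–vector products can achieve. Since $M$ products reveal $A$, vanishing regret for a non-Gaussian prior takes $\Theta(N)$ products.

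Assumption (A) excludes the low-noise Bernoulli–Gaussian experiment of [1], and our proofs do not cover the i.i.d. Gaussian or random DCT ensembles. Formula (22) remains meaningful whenever $\omega>0$. Whether it holds in that larger region is left open.
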